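\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ICG}{\mathrm{IC_G}}
\newcommand{\ICR}{\mathrm{IC_R}}
\newcommand{\AG}{\mathrm{A_G}}
\newcommand{\AR}{\mathrm{A_R}}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\rad}{\operatorname{rad}}

\title{Adaptivity Is Worth Half an Order:\\
Realizable In-Context and Agentic Learning of Convex Symmetric Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

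\begin{abstract}
A classical theorem of information-based complexity says that adaptive queries are useless for the uniform approximation of a convex symmetric family of functions. We determine what becomes of this theorem when learners must be ReLU networks. Suppose that ReLU agents of polynomial size learn such a family from $N$ queries with error $O(N^{-\alpha})$. We show that the worst possible error of the best ReLU in-context learner with $N$ fixed queries and $m\ge N^{C}$ weights is
\[
N^{-\alpha}\,(N/L)^{\min\{\alpha,1/2\}},\qquad L=\min\{N,\log m\},
\]
up to constants if $\alpha\le 1/2$, and up to a factor $O(\sqrt{\log N})$ if $\alpha>1/2$. For each $\alpha$, a single family attains this error at all budgets. Hence, at polynomial size, the largest gain from adaptivity is exactly half an order of convergence. Size $2^{\Theta(N)}$ is necessary and sufficient to eliminate the gain. Adaptivity can save exponentially many weights at a given accuracy if and only if $\alpha\le1/2$, and an exponential saving persists under noisy responses. All bounds are unconditional.
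\end{abstract}

\section{Introduction}

A trained model may receive its examples in a fixed prompt, or it may act as an agent and request them one after another. Kratsios, Neuman and Petersen~\cite{KNP} proposed to compare these two modes through uniform approximation of a task family, both for arbitrary learners and for learners implemented by ReLU networks of bounded size. This gives four regimes:
\begin{align*}
&\ICG\;\text{(general in-context)}, & &\ICR\;\text{(ReLU in-context)},\\
&\AG\;\text{(general agentic)}, & &\AR\;\text{(ReLU agentic)}.
\end{align*}
Their examples show that realizability can preserve, create or destroy an advantage of adaptivity. The example in which it creates one is not convex, and it is built for one prescribed weight budget.

Most model classes of approximation theory are balls of function spaces, and so are convex and symmetric. For all such families the general regimes are understood. By a theorem going back to Bakhvalov~\cite{Bak}, Gal and Micchelli~\cite{GM}, and Traub and Wo\'zniakowski~\cite{TW}, the minimal errors with $N$ queries satisfy
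\begin{equation}\label{eq:classical}
e_{\ICG}(N)=e_{\AG}(N).
\end{equation}
This is the standard justification for fixed sampling designs. Its proof, however, says nothing about the size of the non-adaptive predictor. We therefore ask: \emph{on a convex symmetric family, how much can a ReLU agent gain over a ReLU in-context learner?}

Call a family \emph{$\alpha$-learnable} if ReLU agents of size polynomial in $N$ have error $O(N^{-\alpha})$. The table lists the resulting orders of the error, for $0<\theta\le1$. Each entry is an upper bound for every $\alpha$-learnable convex symmetric family, and for each $\alpha$ one family attains all the relevant entries.

\begin{center}
\begin{tabular}{lccc}
\hline
\textbf{Learner} & \textbf{General} & \textbf{ReLU, size $N^{O(1)}$} & \textbf{ReLU, size $2^{N^\theta}$}\\
\hline
agentic & $N^{-\alpha}$ & $N^{-\alpha}$ & $N^{-\alpha}$\\
in-context, $\alpha>1/2$ & $N^{-\alpha}$ & $N^{-\alpha+1/2+o(1)}$ & $N^{-\alpha+(1-\theta)/2+o(1)}$\\
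in-context, $\alpha\le1/2$ & $N^{-\alpha}$ & $(\log N)^{-\alpha}$ & $N^{-\alpha\theta}$\\
\hline
\end{tabular}
\end{center}

The upper bounds come from Theorem~\ref{thm:upper} and the lower bounds from Theorem~\ref{thm:lower}. We draw three conclusions.
\begin{itemize}
\item \emph{Adaptivity is worth half an order.} Every ReLU agent on a convex symmetric family can be replaced by a polynomially larger in-context learner with the same number of queries and $O(\sqrt N)$ times the error. The exponent $1/2$ is optimal. Losing only a constant factor requires size $2^{\Theta(N)}$ in the worst case. See Sections~\ref{s:upper} and~\ref{s:lower}.
\item \emph{There is a threshold at the rate $N^{-1/2}$.} If $\alpha>1/2$, in-context learners always reach accuracy $\varepsilon$ with $\varepsilon^{-O(1)}$ queries and weights. If $\alpha\le1/2$, they may need $2^{\Theta(\varepsilon^{-1/\alpha})}$ weights, however long their context is. See Section~\ref{s:lower}.
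\item \emph{The exponential advantage does not need exact responses.} It occurs at the critical rate for agents that use two rounds of queries and tolerate adversarial errors of size $1/N$. See Section~\ref{s:noise}.
\end{itemize}

\section{Related work}

\paragraph{In-context and agentic learning.}
The model, and the observation that a query can replace a hard computation, are due to~\cite{KNP}. In their pointed-value family, one sample gives the address of a value that is hard to compute. Convexity obstructs this mechanism, because the learner must also handle superpositions of many tasks, whose addresses are averaged. Theorem~\ref{thm:upper} shows that the obstruction is real: the unbounded size gap at a fixed query budget in~\cite[Theorem 4.2]{KNP} is impossible for convex symmetric families, once a constant factor in the error is allowed. For Boolean concepts, computational advantages of membership queries over random examples are known under cryptographic assumptions; see Feldman~\cite{Fel}.

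\paragraph{The adaption problem.}
For \eqref{eq:classical} and its history, see~\cite{CW,Nov,KU}. Adaptivity is known to help if symmetry is dropped or if algorithms are randomized. The latter was discovered by Heinrich~\cite{Hei}; see also~\cite{KNW}. Krieg, Novak and Ullrich~\cite{KNU,KNU2} bound the largest possible gain in these settings. All these comparisons count measurements only. We keep both symmetry and determinism, and the gain comes entirely from the size constraint. Wasilkowski and Wo\'zniakowski~\cite{WW} showed that processing the information in a linear problem can be much harder than acquiring it. We know of no earlier result that determines how much adaptivity can reduce this processing cost.

\paragraph{Realizable recovery.}
Optimal recovery of Lipschitz functions can be carried out by small ReLU networks; see~\cite[Chapter 9]{PZ} and~\cite{HGK}. Theorem~\ref{thm:upper} assumes no smoothness. Its learner combines finitely many stored tasks, as reduced basis methods do. A loss of half an order also occurs in the analysis of the greedy reduced basis algorithm by DeVore, Petrova and Wojtaszczyk~\cite{DPW}. Their lower bound concerns that algorithm, whereas ours concerns all networks of a given size.

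\paragraph{Tools.}
The upper bound combines Barvinok's polytope approximation~\cite{Bar} with soft-thresholding iterations~\cite{BT} unrolled into a network, an idea from~\cite{GL}. The extremal families use Gaussian sketches~\cite{Ver}, $\varepsilon$-nets~\cite{HW,BEHW}, bit extraction~\cite{BMM}, and shifted grids as in Kolmogorov's superposition theorem~\cite{Kol}. The noise-tolerant agent uses the hashing and bit tests of heavy-hitter algorithms~\cite{CM,NNW}. The main new device is a lookup table that depends linearly on the task and can be read with continuous query maps (Proposition~\ref{prop:table}).

\section{Setup}

Let $\mathcal X$ be a compact subset of a Euclidean space and let $\|\cdot\|$ be the uniform norm. A \emph{convex symmetric family} is a nonempty compact convex set $\T=-\T$ in the unit ball of $C(\mathcal X)$. A \emph{network} is a ReLU multilayer perceptron, and its \emph{size} is its number of nonzero parameters. Depth and parameter magnitudes are unrestricted. Logarithms have base $2$. Positive constants $c,C$ may change from line to line. They may depend on $\alpha$ and on the family, but not on any budget.

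\begin{definition}[Learners, following~\cite{KNP}]
An \emph{agent} with $N$ queries chooses each point $x_i\in\mathcal X$ as a function of $(x_j,f(x_j))_{j<i}$. It returns the function $x\mapsto\widehat F((x_i,f(x_i))_{i\le N},x)$. It is an \emph{in-context learner} if all the points are fixed in advance. It has \emph{two rounds} if an initial batch of points is fixed and the remaining points depend only on the responses to that batch.

A learner is \emph{realizable} if its predictor $\widehat F$ and its adaptive query maps are networks. Its size is the sum of their sizes.
\end{definition}

In~\cite{KNP}, the size of an agent is that of its largest network. The two conventions differ by a factor of at most $N$, and our results hold for both.

\begin{definition}[Minimal errors]
The error of a learner $\Psi$ is $\sup_{f\in\T}\|\Psi(f)-f\|$. Its infimum over in-context learners with at most $N$ queries is $e_{\ICG}(N)$, and its infimum over agents with at most $N$ queries is $e_{\AG}(N)$. Restricting to realizable learners of size at most $m$ gives $e_{\ICR}(N,m)$ and $e_{\AR}(N,m)$. For $\alpha>0$, the family is \emph{$\alpha$-learnable} if there is $A\ge1$ with
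\[
e_{\AR}(N,N^A)\le AN^{-\alpha}\qquad\text{for all }N\ge2.
\]
\end{definition}

\begin{remark}\label{rem:radius}
We recall the proof of \eqref{eq:classical}. For a sampling map $Sf=(f(x_i))_{i\le N}$, put
\[
\rad(S)=\sup\{\|g\|:g\in\T,\ Sg=0\}.
\]
Let $S$ consist of the queries that an agent makes on the zero task. If $Sg=0$, then $g$ and $-g$ produce the same transcript as $0$. So the agent has error at least $\rad(S)$. Conversely, two tasks with equal samples differ by at most $2\rad(S)$. Predicting at each point the midpoint of the consistent values therefore has error at most $\rad(S)$. Thus both sides of \eqref{eq:classical} equal $\inf_S\rad(S)$.
\end{remark}

\section{Main Results}

For $N,m\ge2$ we write
\[
L=\min\{N,\log m\},\qquad \rho_\alpha(N,m)=N^{-\alpha}(N/L)^{\min\{\alpha,1/2\}}.
\]

\subsection{Removing adaptivity costs at most half an order}\label{s:upper}

Our first result applies to every convex symmetric family and to individual budgets.

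\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let $\T$ be a convex symmetric family, $N,m\ge2$ and $0<\varepsilon\le1/4$. Suppose that $e_{\AG}(N)<\varepsilon$ and that each task lies within $\varepsilon$ of some network of size at most $m$. Then, for every integer $1\le k\le N$,
\[
e_{\ICR}\Big(N,\ \Big(m\log(1/\varepsilon)\tbinom{N+k}{k}\Big)^{C_0}\Big)\le116\sqrt{N/k}\;\varepsilon .
\]
Both hypotheses hold whenever $e_{\AR}(N,m)<\varepsilon$.
\end{theorem}

\begin{corollary}\label{cor:rates}
For every $\alpha$-learnable convex symmetric family there is $C$ such that the following hold for all $N,m\ge2$.
\begin{enumerate}
\item[\rm(i)] $e_{\ICR}(N,m)\le CL^{-\alpha}$. If $\alpha\le1/2$, the right side equals $C\rho_\alpha(N,m)$.
\item[\rm(ii)] If $\alpha>1/2$ and $m\ge N^C$, then $e_{\ICR}(N,m)\le C\rho_\alpha(N,m)\sqrt{\log(2N/L)}$.
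\end{enumerate}
\end{corollary}

The possible responses at the points of Remark~\ref{rem:radius} form a symmetric convex body of dimension at most $N$. We inscribe a polytope in it and store one network for each vertex. Given a context, the learner writes it as a combination of vertices with small $\ell_1$ norm and returns the same combination of stored networks. The proofs are in Appendix~\ref{a:upper}.

\subsection{One family attains the loss at every budget}\label{s:lower}

The extremal tasks are functions on $[-1,1]$. Their restrictions to $[0,1]$ form a \emph{core family}, which is hard for in-context learners.

For $\alpha\le1/2$, the core is the closed symmetric convex hull of disjoint hats of heights $(\log(j+1))^{-\alpha}$, $j\ge1$. The hats carry random signs relative to a fixed linear sketch of their coefficients. For $\alpha>1/2$, the core has one block for each dyadic dimension $D$. This block consists of linear functions on the cube $[-1,1]^D$, read along a curve through all its vertices. Their coefficient vectors range over a random convex body that no small network can decode from $D/2$ measurements. In both cases, the interval $[-1,0]$ holds linear sketches of the core task together with lookup tables.

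\begin{theorem}\label{thm:lower}
For every $\alpha>0$ there is a convex symmetric family $\T_\alpha\subset C([-1,1])$ with the following properties.
\begin{enumerate}
\item[\rm(i)] $\T_\alpha$ is $\alpha$-learnable, by agents with two rounds.
\item[\rm(ii)] $cN^{-\alpha}\le e_{\ICG}(N)=e_{\AG}(N)\le CN^{-\alpha}$ for all $N\ge2$.
\item[\rm(iii)] $e_{\ICR}(N,m)\ge c\rho_\alpha(N,m)$ for all $m\ge N\ge2$.
\item[\rm(iv)] If $\alpha\le1/2$, then $e_{\ICR}(N,m)\ge c(\log m)^{-\alpha}$ for all $N,m\ge2$.
\end{enumerate}
\end{theorem}

This gives the threshold stated in the introduction. For $\alpha>1/2$, Corollary~\ref{cor:rates}(ii) yields accuracy $\varepsilon$ with $O(\varepsilon^{-2/(2\alpha-1)})$ fixed queries and polynomially many weights. For $\alpha\le1/2$, size $2^{O(\varepsilon^{-1/\alpha})}$ suffices by Corollary~\ref{cor:rates}(i), and size $2^{\Omega(\varepsilon^{-1/\alpha})}$ is necessary on $\T_\alpha$.

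The agent first reads a sketch that determines the task approximately. It then uses the sketch as the address of a table entry describing a suitable network. Two difficulties arise. First, an entry must depend linearly on the task, so it cannot be a constant. We store the description as the \emph{ratio} of two entries. Second, rounding a sketch to an address is discontinuous. We use several shifted grids, on at least one of which a continuous rounding is exact. Appendix~\ref{a:table} constructs the tables, and Appendix~\ref{a:lower} proves the theorem.

\begin{remark}
In fixed dimension, extremal families must be rough. Suppose that $\T\subset C([0,1]^d)$ is bounded in a H\"older norm and that $\rad(S)\le\varepsilon$. For each $x$, the Hahn--Banach theorem gives a linear function of $Sf$ that is within $\varepsilon$ of $f(x)$ on $\T$; see~\cite{Bak}. Storing these linear functions on a grid with $\varepsilon^{-O(1)}$ points and interpolating gives an in-context learner of size $(N/\varepsilon)^{O(1)}$ and error $2\varepsilon$.
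\end{remark}

\subsection{The exponential advantage survives noise}\label{s:noise}

The agents of Theorem~\ref{thm:lower} extract many bits from one response, as the noise-free model of~\cite{KNP} permits. An exponential separation at the critical rate does not depend on this.

\begin{theorem}\label{thm:noise}
There is a convex symmetric family in $C([-1,1])$ with the following properties for all $N,m\ge2$.
\begin{enumerate}
\item[\rm(i)] A realizable two-round agent with at most $N$ queries and size at most $N^C$ has error at most $CN^{-1/2}$, even if an adversary changes each response by up to $1/N$.
\item[\rm(ii)] With exact responses, $e_{\ICR}(N,m)\ge c(\log m)^{-2}$.
\end{enumerate}
\end{theorem}

No lookup table is needed here. The agent locates the large hats of the task by hashing and then samples them. The proof is in Appendix~\ref{a:noise}.

\begin{remark}
Two questions remain for $\alpha>1/2$. We do not know whether the factor $\sqrt{\log(2N/L)}$, which is inherited from~\cite{Bar}, can be removed. We also do not know whether agents that tolerate polynomially small noise can gain the full half order.
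\end{remark}

\appendix

\section{Facts about ReLU networks}\label{a:relu}

Networks compute maxima, minima and univariate continuous piecewise linear functions exactly. An example is $\chi(t)=t_+-(t-1)_+$, which clips $t$ to $[0,1]$. We freely reuse values from earlier layers. Carrying them forward by $t=t_+-(-t)_+$ increases the size only polynomially. Fixing some inputs of a network, or multiplying an input or the output by a scalar, does not increase its size.

By~\cite[Proposition 3]{Yar} and rescaling, for $B\ge1$ and $0<\delta<1$ a network of size $O(\log(2B/\delta))$ approximates multiplication on $[-B,B]^2$ to within $\delta$.

The \emph{hat} on an interval is the piecewise linear function that equals $1$ at the midpoint, is affine on both halves, and vanishes outside the interior. To \emph{store} a finite list of numbers on an interval, we divide the interval into equal parts and multiply the hat on the $i$th part by the $i$th number. A query at the midpoint of that part, whose position is affine in $i$, reads the entry. Given $n$ entries of bounded magnitude, approximate multiplication reproduces the sum of their hats to within $\delta$, with size polynomial in $n$ and $\log(1/\delta)$.

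A network of size $s$ has at most $s$ hidden neurons with a nonzero outgoing weight. It is therefore an instance of the \emph{complete architecture}, in which each of $s$ hidden neurons, and the output, sees all inputs and all earlier neurons. With at most $s+1$ inputs, this architecture has $O(s^2)$ parameters.

\begin{lemma}[An interpreter]\label{lem:interp}
For each integer $s\ge2$ there are $b\le s^C$ and a network $U:\R^b\times\R\to[-1,1]$ of size at most $s^C$, with $U(0,\cdot)=0$, such that the following holds. For every network $\Phi:\R\to\R$ of size at most $s$ with parameters bounded by $2^s$, there is $w\in\{0,1\}^b$ for which $U(w,\cdot)$ is within $2^{-s}$ on $[0,1]$ of $\Phi$ clipped to $[-1,1]$.
\end{lemma}

\begin{proof}
Let $w$ list the parameters of $\Phi$ in the complete architecture to $Cs^2$ binary places, each as a difference of two nonnegative numbers. The rounded parameters are linear functions of $w$. Evaluate the architecture using approximate multiplication with $B=1/\delta=2^{Cs^2}$. The bounds on values and on accumulated errors grow by a factor $O(s2^s)$ per neuron, hence by $2^{O(s^2)}$ in total. For large $C$ the final error is at most $2^{-s}$. Finally, clip the output to $[-\chi(w_b),\chi(w_b)]$, where $w_b$ is one additional bit, set to $1$ in the word for $\Phi$.
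\end{proof}

\begin{lemma}[Sign patterns]\label{lem:patterns}
Let $s\ge2$, and fix points $z_1,\dots,z_p$ with at most $s+1$ coordinates. Networks $\Phi$ of size at most $s$ produce at most $(p+1)^{s^C}$ vectors $(\mathbf 1[\Phi(z_j)>0])_{j\le p}$.
\end{lemma}

\begin{proof}
A classifier with $P$ real parameters, computed by $t$ arithmetic operations and comparisons, has VC dimension at most $4P(t+2)$~\cite[Theorem 8.4]{AB}. For the complete architecture this is $O(s^4)$. Apply Sauer's lemma.
\end{proof}

\begin{lemma}[Random signs cannot be predicted]\label{lem:signs}
There is an integer $A\ge2$ with the following property. Let $m\ge2$ and $J\ge m^A$. Fix $x_1,\dots,x_J\in\R$ and a set $\mathcal R\subset\R^J$ with $|\mathcal R|\le J^5$. Call $\sigma\in\{\pm1\}^J$ \emph{predictable} if there are a network $\Phi$ of size at most $m$ and scalar multiples $R_1,\dots,R_m$ of members of $\mathcal R$ such that
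\[
\sigma_j\,\Phi(R_1(j),\dots,R_m(j),x_j)>0\qquad\text{for all }j\le J.
\]
Then a uniformly random $\sigma$ is predictable with probability at most $2^{-J/2}$.
\end{lemma}

\begin{proof}
Absorb the scalars into $\Phi$. By Lemma~\ref{lem:patterns}, there are at most $J^{5m}(J+1)^{m^C}$ predictable vectors. Since $m\le J^{1/A}$ and $J\ge2^A$, this is at most $2^{J/2}$ when $A$ is large.
\end{proof}

An in-context learner of size $m$ depends on at most $m$ of its responses. Lemma~\ref{lem:signs} will therefore apply for every query budget.

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:rates}}\label{a:upper}

\begin{lemma}[Computing coefficients]\label{lem:coeff}
Let $P=\operatorname{conv}\{\pm y_1,\dots,\pm y_M\}\subset\R^N$ and $J\in\mathbb N$. A network of size polynomial in $M,N,J$ maps each $y\in P$ to a vector $\lambda\in\R^M$ with
\[
\|\lambda\|_1\le4,\qquad y-\sum_j\lambda_jy_j\in2^{-J}P.
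\]
\end{lemma}

\begin{proof}
Choose linear coordinates on the span of $P$ in which the matrix $Y$ with columns $y_j$ has orthonormal rows. The identity $y=YY^\top y$ shows that the Euclidean unit ball lies in $\sqrt M\,P$. For $y\in P$ put
\[
G(\lambda)=\tfrac12\|Y\lambda-y\|_2^2+\mu\|\lambda\|_1,\qquad \mu=\frac1{16M}.
\]
A minimizer $\lambda^*$ satisfies $G(\lambda^*)\le\mu$, and hence $\|\lambda^*\|_2\le\|\lambda^*\|_1\le1$. Starting from $0$, iterate
\[
\lambda\mapsto\operatorname{soft}\big(\lambda-Y^\top(Y\lambda-y)\big),\qquad \operatorname{soft}(t)=(t-\mu)_+-(-t-\mu)_+,
\]
where $\operatorname{soft}$ acts coordinatewise. Each step is a network. The gradient of the quadratic term is $1$-Lipschitz, so after $t$ steps $G(\lambda)\le G(\lambda^*)+\|\lambda^*\|_2^2/(2t)$ by~\cite[Theorem 3.1]{BT}. For $t=8M$ this gives $G(\lambda)\le2\mu$. Thus $\|\lambda\|_1\le2$ and $\|y-Y\lambda\|_2\le1/(2\sqrt M)$, so $2(y-Y\lambda)\in P$.

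Apply the same procedure to this doubled residual, and continue for $J$ rounds in all. If the rounds return $\lambda^{(0)},\dots,\lambda^{(J-1)}$, then $\sum_i2^{-i}\lambda^{(i)}$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The last sentence of the theorem follows by fixing the context in the predictor of the agent.

By Remark~\ref{rem:radius}, there is a sampling map $S$ with $N$ points and $\rad(S)\le\varepsilon$. The set $K=S(\T)$ is a symmetric convex body in its span, of dimension $r\le N$. If $r=0$, the zero predictor suffices.

Otherwise we use~\cite[Theorem 1.1]{Bar}. It states that if $\tau>1$ satisfies
\[
(\tau-\sqrt{\tau^2-1})^k+(\tau+\sqrt{\tau^2-1})^k\ge6\tbinom{r+k}{k}^{1/2},
\]
then some symmetric polytope $P$ with at most $8\binom{r+k}{k}$ vertices satisfies $P\subset K\subset\tau P$. As $\binom{r+k}{k}\le(2eN/k)^k$, we may take $\tau=14\sqrt{N/k}$. Write the vertices as $Sf_1,\dots,Sf_M$ with $f_j\in\T$. Choose networks $\Phi_j$ of size at most $m$ with $\|f_j-\Phi_j\|\le\varepsilon$.

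Let $J=\lceil\log(\tau/\varepsilon)\rceil$. Apply Lemma~\ref{lem:coeff} to $Sf/\tau$ and multiply the result by $\tau$. This computes from $Sf$ a vector $\lambda$ with $\|\lambda\|_1\le4\tau$ such that, for some $g\in\T$, the function
\[
h=f-\sum_j\lambda_jf_j-\tau2^{-J}g
\]
satisfies $Sh=0$. By convexity and symmetry, $h\in(2+4\tau)\T$, so $\|h\|\le(2+4\tau)\varepsilon$.

The learner outputs $\sum_j\lambda_j\Phi_j(x)$, computing each product to within $\varepsilon/M$. Its error is at most
\[
(2+4\tau)\varepsilon+\varepsilon+4\tau\varepsilon+\varepsilon\le116\sqrt{N/k}\;\varepsilon.
\]
Its size is polynomial in $m,M,N$ and $\log(1/\varepsilon)$. Since $M,N\le8\binom{N+k}{k}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
For $n$ above some constant and $1\le k\le n$, Theorem~\ref{thm:upper} gives an in-context learner with $n$ queries, error at most $Cn^{1/2-\alpha}k^{-1/2}$, and size at most $n^{C_1}(2en/k)^{C_0k}$.

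For (i), take $k=n=\lfloor cL\rfloor$. For small $c$ the size is at most $2^L\le m$.

For (ii), take $n=N$ and $k=\lfloor cL/\log(2N/L)\rfloor$. The function $t\log(2eN/t)$ increases on $(0,N]$, so $k\log(2eN/k)=O(c\log(1/c))\,L$. Fix $c$ so small that $(2eN/k)^{C_0k}\le2^{L/2}\le\sqrt m$. If $C$ and $N$ are large, then $m\ge N^C$ ensures both $k\ge1$ and $N^{C_1}\le\sqrt m$.

The zero predictor covers bounded $L$ in (i) and bounded $N$ in (ii).
\end{proof}

\section{Linear lookup tables}\label{a:table}

\begin{proposition}\label{prop:table}
Let $\alpha>0$, and let $\F\subset C([0,1])$ be a convex symmetric family whose tasks vanish at $0$. Suppose there is $B\ge1$ such that the following hold for every $n\in\{2,4,8,\dots\}$.
\begin{enumerate}
\item[\rm(H1)] There are linear functionals $\ell_{n,1},\dots,\ell_{n,d}$, with $1\le d\le Bn$, which are continuous and bounded by $1$ on $\F$ and satisfy
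\[
\|f\|\le Bn^{-\alpha}+n^B\max_i|\ell_{n,i}(f)|\qquad(f\in\F).
\]
\item[\rm(H2)] Each $f\in\F$ is within $Bn^{-\alpha}$ of a network of size at most $n^B$ with parameters bounded by $2^{n^B}$.
\end{enumerate}
Then there is a linear map $E$, extending each $f\in\F$ to $[-1,1]$, such that $E(\F)$ is a convex symmetric family that is $\alpha$-learnable in two rounds. For each $x<0$, the functional $f\mapsto Ef(x)$ is a scalar multiple of a single $\ell_{n,i}$.
\end{proposition}

\begin{proof}
\emph{Words.} Fix $n$ and write $y(f)=(\ell_{n,i}(f))_{i\le d}$. Let $s=n^{\lceil B+\alpha\rceil}$ and $\eta=1/s$, and take $U$ and $b$ from Lemma~\ref{lem:interp}. For $r\in\{0,\dots,d\}$ and $z\in\{-s-1,\dots,s\}^d$, define the cell
\[
Q_{r,z}=\prod_{i=1}^d\Big[\eta\big(z_i+\tfrac r{d+1}\big),\ \eta\big(z_i+1+\tfrac r{d+1}\big)\Big].
\]
For each $r$, these cells cover $[-1,1]^d$. Call a cell $Q$ \emph{active} if it meets $y(\F)$ and if, for some index $i$ and some sign, $\pm y_i\ge\eta$ on all of $Q$.

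For an active cell, let $t_Q=\pm\ell_{n,i}$ be the corresponding functional. Choose $f_Q\in\F$ with $y(f_Q)\in Q$. By (H2), there is a word $w_Q\in\{0,1\}^b$ with $\|U(w_Q,\cdot)-f_Q\|\le(B+1)n^{-\alpha}$. For an inactive cell, put $t_Q=0$ and $w_Q=0$. In both cases,
\begin{equation}\label{eq:word}
f\in\F,\ y(f)\in Q\quad\Longrightarrow\quad\|U(w_Q,\cdot)-f\|\le(3B+2)n^{-\alpha}.
\end{equation}
For active $Q$, this follows from (H1) applied to $(f-f_Q)/2\in\F$. An inactive cell that meets $y(\F)$ lies in $[-2\eta,2\eta]^d$, and then (H1) applied to $f$ suffices.

\medskip\noindent\emph{The extension.} Put $c_Q=\sum_{j=1}^b2\cdot3^{-j}(w_Q)_j\in[0,1]$. \emph{Level $n$} is the list consisting of the $d$ numbers $\ell_{n,i}(f)$, followed by the pairs
\[
\big(t_Q(f),\ c_Q\,t_Q(f)\big)
\]
in lexicographic order of $(r,z)$. Let $p_n$ be the total length of all levels up to and including $n$. To define $Ef$ on $[-1,0)$, multiply level $n$ by $p_n^{-\alpha}$ and store it on $[-2/n,-1/n]$.

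Each value is a scalar multiple of one $\ell_{n,i}(f)$. Since $p_n\to\infty$, the function $Ef$ is continuous at $0$ and the map $E$ is continuous on $\F$. Hence $E(\F)$ is a convex symmetric family.

\medskip\noindent\emph{The first round.} The agent with parameter $n$ reads $y=y(f)$, undoing the known factor $p_n^{-\alpha}$. It also reads every level $n'$ with $p_{n'}\le n$, which takes at most $n$ queries. All other levels have height at most $n^{-\alpha}$. So a network of polynomial size approximates $Ef\cdot\mathbf 1_{[-1,0]}$ to within $2n^{-\alpha}$ on $[-1,1]$.

\medskip\noindent\emph{The second round.} Let $\Gamma_r=\eta(\mathbb Z+\frac r{d+1})$ and $\gamma=\eta/(4(d+1))$, and define
\[
\omega_r=\chi\Big(\gamma^{-1}\min_i\operatorname{dist}(y_i,\Gamma_r)-1\Big).
\]
Points of different grids are at distance at least $4\gamma$. Each $y_i$ is therefore at distance less than $2\gamma$ from at most one grid. There are $d$ coordinates and $d+1$ grids, so $\omega_r=1$ for some $r$.

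For each $r$, a continuous staircase with $O(s)$ pieces returns the index $z_i$ of the interval containing $y_i$ whenever $\operatorname{dist}(y_i,\Gamma_r)\ge\gamma$. The positions of the two entries belonging to $Q_{r,z}$ are affine in $z$. The agent evaluates these affine maps on the outputs of the staircases, clips the results to $[-1,1]$, and queries there. This takes $2(d+1)$ queries. On $[-1,1]^d$, these query maps and the $\omega_r$ are networks of polynomial size. Whenever $\omega_r>0$, the agent obtains the pair belonging to a cell $Q$ that contains $y$.

\medskip\noindent\emph{Decoding.} From a pair $(t,u_0)$, compute
\[
\widehat w_j=\chi\big((3u_{j-1}-t)/\eta\big),\qquad u_j=3u_{j-1}-2\min\{t,\widehat w_j\},\qquad j=1,\dots,b.
\]
Suppose the pair belongs to an active cell $Q\ni y$, so that $\eta\le t\le1$. We claim that $\widehat w_j=(w_Q)_j$ and $u_j=t\sum_{i>j}2\cdot3^{j-i}(w_Q)_i$. Given the formula for $u_{j-1}$, the number $3u_{j-1}$ lies in $[0,t]$ if $(w_Q)_j=0$, and in $[2t,3t]$ otherwise. This gives the value of $\widehat w_j$. Then $\min\{t,\widehat w_j\}=t\widehat w_j$ gives the formula for $u_j$. For an inactive cell the pair is $(0,0)$, and the recursion returns $\widehat w=0=w_Q$.

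Let $\widehat w^{(r)}$ be the word decoded for grid $r$, and put
\[
\widehat f(x)=\max_r\big(U(\widehat w^{(r)},x)-2(1-\omega_r)\big).
\]
A term with $\omega_r=0$ is at most $-1\le f(x)$. By \eqref{eq:word}, a term with $\omega_r>0$ is at most $f(x)+(3B+2)n^{-\alpha}$, and a term with $\omega_r=1$ is at least $f(x)-(3B+2)n^{-\alpha}$. Thus $\widehat f$ is within $(3B+2)n^{-\alpha}$ of $f$ on $[0,1]$.

Since $f(0)=0$, adding $\widehat f(x_+)$ to the network from the first round approximates $Ef$ to within $O(n^{-\alpha})$. The agent uses $O(n)$ queries and has size $n^{O(1)}$. Given $N$, take $n$ to be a suitable power of two of order $N$, or use the zero predictor if $N$ is small.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{a:lower}

For a bounded set $K\subset\R^D$, let $\gamma(K)=\mathbb E\sup_{u\in K}|\langle g,u\rangle|$, where $g$ is a standard Gaussian vector. This quantity does not change on passing to the symmetric convex hull. The Gaussian tail bound and a union bound give
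\begin{equation}\label{eq:width}
\|a_j\|_2\le(\log(j+1))^{-1/2}\text{ for all }j\ge1\quad\Longrightarrow\quad\gamma(\{a_1,a_2,\dots\})\le C.
\end{equation}

\begin{lemma}[Sketches]\label{lem:sketch}
Let $K$ lie in the Euclidean unit ball and let $n\in\mathbb N$. There are linear functionals $\ell_1,\dots,\ell_n$, bounded by $1$ on $K$, such that
\[
\|u\|_2\le C\gamma(K)/\sqrt n+\big(\sqrt n+C\gamma(K)\big)\max_i|\ell_i(u)|\qquad(u\in K).
\]
\end{lemma}

\begin{proof}
A standard Gaussian matrix $G$ with $n$ rows satisfies $\mathbb E\sup_{u\in K}\big|\|Gu\|_2-\sqrt n\|u\|_2\big|\le C\gamma(K)$ by~\cite[Theorem 9.1.1]{Ver}. Fix a realization obeying this bound and divide its rows by $\sqrt n+C\gamma(K)$.
\end{proof}

In both ranges of $\alpha$, we construct a core family $\F$ satisfying (H1) and (H2), and we put $\T_\alpha=E(\F)$. Proposition~\ref{prop:table} gives part (i). Together with \eqref{eq:classical}, it also gives the upper bound in (ii). It then remains to prove the lower bounds.

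\subsection{The case $\alpha\le1/2$}

\emph{The core.} Let $\nu_j=(\log(j+1))^{-\alpha}$, and let $h_j$ be the hat on $[1/(j+1),1/j]$, with midpoint $x_j$. For signs $\sigma_j$ to be chosen, set
\[
K=\Big\{u:\sum_{j\ge1}|u_j|/\nu_j\le1\Big\},\qquad\F=\Big\{\sum_j\sigma_ju_jh_j:u\in K\Big\}.
\]
The task with coefficients $u$ has norm $\|u\|_\infty$. The family is compact because $\nu_j\to0$.

For (H1), use the coordinates $u_1,\dots,u_n$ together with the $n$ functionals of Lemma~\ref{lem:sketch} for the projection of $K$ onto the coordinates $n<j\le2^n$. By \eqref{eq:width}, this projection has $\gamma\le Cn^{1/2-\alpha}$. The coordinates with $j>2^n$ are at most $n^{-\alpha}$ in absolute value. So (H1) holds. We fix all these functionals, as functions of $u$, \emph{before} choosing $\sigma$.

For (H2), keep only the hats with $|u_j|>n^{-\alpha}$. There are at most $n^\alpha$ of them. They have $j\le2^n$, so their slopes are $O(4^n)$.

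\medskip\noindent\emph{Proof of (ii).} Fix $N$ sample points and let $J=5^N+1$. For coefficients $u=\nu_J\lambda$ with $\lambda\in\R^J$, the samples are $W\lambda$ for a linear map $W$. Let $B_1$ be the unit ball of $\ell_1^J$, and give the range of $W$ the norm with unit ball $W(B_1)$. By comparison of volumes, two of the $J$ points $We_j$ are at distance at most $1/2$. So $\ker W$ contains a vector $\lambda=e_i-e_j-z/2$ with $i\ne j$ and $z\in B_1$.

This vector has $\|\lambda\|_1\le5/2$ and $\|\lambda\|_\infty\ge1/2$. The coefficients $\frac25\nu_J\lambda\in K$ thus give a task with zero samples and norm at least $\nu_J/5\ge cN^{-\alpha}$. Apply Remark~\ref{rem:radius}.

\medskip\noindent\emph{Proof of (iv) and (iii).} Given $m\ge2$, let $J=m^A$ with $A$ from Lemma~\ref{lem:signs}. For $j\le J$, let $f_j\in\T_\alpha$ be the task with $u=\nu_je_j$. The functionals obtained from Lemma~\ref{lem:sketch} with $n\ge J$ vanish on these tasks. Those with $n<J$ number fewer than $2J$, since $n$ runs through powers of two.

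Let $\mathcal R\subset\R^J$ consist of the unit vectors and the vectors $(\ell(\nu_je_j))_{j\le J}$ for these remaining functionals $\ell$. Then $|\mathcal R|\le3J$, and $\mathcal R$ does not depend on $\sigma$. For every $\sigma$ and every $x\in[-1,1]$, the vector $(f_j(x))_{j\le J}$ is a scalar multiple of a member of $\mathcal R$. For $x\ge0$ this holds because the hats are disjoint. For $x<0$ it is the last assertion of Proposition~\ref{prop:table}.

Now $f_j(x_j)=\sigma_j\nu_j$. An in-context learner of size at most $m$ with error less than $\nu_J$ would therefore make $(\sigma_j)_{j\le J}$ predictable. Choose the signs independently and uniformly. Since $\sum_{m\ge2}2^{-m^A/2}<1$, Lemma~\ref{lem:signs} shows that some choice is unpredictable for all $m$ simultaneously. For this choice,
\[
e_{\ICR}(N,m)\ge\nu_{m^A}\ge c(\log m)^{-\alpha}\qquad\text{for all }N,m\ge2.
\]
This is (iv). Combining it with (ii) gives $e_{\ICR}(N,m)\ge cL^{-\alpha}$, which is (iii). \qed

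\subsection{The case $\alpha>1/2$}

Let $\Lambda(t)=(1-|2t-1|)_+$ and $H=\min\{1,2\Lambda\}$. Writing $\Lambda^{\circ j}$ for the $j$-fold composition, define
\[
\varphi_i=\max\big\{-H,\ \min\{H,\ 4\Lambda^{\circ2i}-2\}\big\},\qquad i\ge1.
\]
Each $\varphi_i$ is a network of size $O(i)$, is bounded by $1$, and vanishes outside $(0,1)$. The map $\Lambda^{\circ2}$ sends each quarter of $[0,1]$ onto $[0,1]$. Given $\xi\in\{\pm1\}^D$, we can therefore choose successive preimages to find $t\in[1/4,1/2]$ such that, for every $i\le D$, the point $\Lambda^{\circ2i}(t)$ lies in $[3/4,1]$ if $\xi_i=1$ and in $[0,1/4]$ if $\xi_i=-1$. Then $\varphi_i(t)=\xi_i$ for all $i\le D$.

For $D\in\{2,4,8,\dots\}$ and $v\in\R^D$, put
\[
g_v(x)=\sum_{i=1}^Dv_i\,\varphi_i(Dx-1).
\]
This function is supported in $[1/D,2/D]$. For each $\xi\in\{\pm1\}^D$ there is a point $x_\xi$ with $g_v(x_\xi)=\langle v,\xi\rangle$ for all $v$. In particular, $\|g_v\|=\|v\|_1$.

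\begin{lemma}[Small sets that defeat all small networks]\label{lem:hit}
For every such $D$ and every integer $k\ge\log D$, there is a set $V_{D,k}$ of at most $2^{Ck}$ Euclidean unit vectors in $\R^D$ with the following property. For every matrix $W\in\R^{(D/2)\times D}$ and every network $\Phi$ of size at most $2^k$,
\[
\max_{v\in V_{D,k}}\ \max_{\xi}\ |\Phi(Wv,x_\xi)-g_v(x_\xi)|\ge\sqrt D/6.
\]
\end{lemma}

\begin{proof}
Call a unit vector $v$ \emph{bad} for $(W,\Phi)$ if the inner maximum exceeds $\sqrt D/6$. Let $v$ be uniform on the sphere, and let $\Pi$ be the orthogonal projection onto $\ker W$. We have $\mathbb E|v_1|\ge\sqrt{2/(\pi D)}$ and $\sum_i\|\Pi e_i\|_2\ge\sum_i\|\Pi e_i\|_2^2\ge D/2$. Hence
\begin{equation}\label{eq:kernel}
\mathbb E\|\Pi v\|_1=\mathbb E|v_1|\sum_i\|\Pi e_i\|_2\ge\sqrt D/3.
\end{equation}
Since $\|\Pi v\|_1\le\sqrt D$, the event $\|\Pi v\|_1>\sqrt D/6$ has probability at least $1/5$.

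The reflection $v'=v-2\Pi v$ is also uniform. It satisfies $Wv'=Wv$ and $\max_\xi\langle v-v',\xi\rangle=2\|\Pi v\|_1$. On the above event, at least one of $v,v'$ is therefore bad. So the set of bad vectors has measure at least $1/10$.

Next we bound the VC dimension of the family of bad sets. The two maps $(v,x,a)\mapsto\pm\Phi(Wv,x)-a$ are networks of size at most $2^{Ck}$, because $D\le2^k$. Whether $v$ is bad is determined by their signs at the points $(v,x_\xi,\pm\langle v,\xi\rangle+\sqrt D/6)$. If $p$ vectors are shattered, Lemma~\ref{lem:patterns} thus gives
\[
2^p\le(p2^D+1)^{2^{Ck}}.
\]
It follows that $p\le2^{C'k}$.

By the $\varepsilon$-net theorem~\cite{HW,BEHW}, a countable family of VC dimension $\Delta$, consisting of sets of probability at least $1/10$, is met by some set of $O(\Delta+1)$ points. Apply this to the bad sets of the pairs $(W,\Phi)$ with rational parameters. The resulting finite set satisfies the asserted inequality for these pairs, and by continuity for all pairs.
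\end{proof}

\noindent\emph{The core.} Let $B_2^D$ be the Euclidean unit ball, and let $K_D$ be the symmetric convex hull of
\[
D^{-1/2}B_2^D\ \cup\bigcup_{k=\log D}^{D}k^{-1/2}V_{D,k}.
\]
List the points of the finite sets in order of increasing $k$. The $j$th point has norm at most $C(\log(j+1))^{-1/2}$. Also $\gamma(D^{-1/2}B_2^D)\le1$. So \eqref{eq:width} gives $\gamma(K_D)\le C$, uniformly in $D$. Define
\[
\F=\Big\{\sum_{D=2,4,8,\dots}D^{-\alpha}g_{v_D}:\ v_D\in K_D\text{ for each }D\Big\}.
\]
The summands, which we call blocks, have supports with disjoint interiors. Block $D$ has norm $D^{-\alpha}\|v_D\|_1\le D^{1/2-\alpha}\|v_D\|_2\le D^{1/2-\alpha}$. Thus $\F$ is a convex symmetric family whose tasks vanish at $0$.

Blocks with $D>D_n:=n^{\alpha/(\alpha-1/2)}$ have norm at most $n^{-\alpha}$. The sum of the other blocks is a network whose size and parameters are bounded by a polynomial in $n$. This proves (H2).

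For (H1), use all coordinates of $v_D$ for $D\le n$. For $n<D\le D_n$, apply Lemma~\ref{lem:sketch} to $K_D$ with
\[
n_D=\big\lceil n(n/D)^{2\alpha-1}\big\rceil
\]
functionals. Since $\alpha>1/2$, the total number of functionals is $O(n+\log D_n)=O(n)$. The inequality in (H1) follows from $D^{1/2-\alpha}n_D^{-1/2}\le n^{-\alpha}$.

\medskip\noindent\emph{Proof of (ii).} Fix $N$ sample points in $[-1,1]$ and a power of two $D$ with $2N\le D<4N$. Consider the tasks $E(D^{-\alpha}g_v)$ with $v\in K_D$. As $E$ is linear, their samples, padded with zeros, are $Wv$ for some $W\in\R^{(D/2)\times D}$.

By \eqref{eq:kernel}, $\ker W$ contains a vector $v$ with $\|v\|_2\le1$ and $\|v\|_1\ge\sqrt D/3$. Then $D^{-1/2}v\in K_D$ gives a task with zero samples and norm at least $D^{-\alpha}/3$. Apply Remark~\ref{rem:radius}.

\medskip\noindent\emph{Proof of (iii).} If $\log m\ge N$, the claim follows from (ii). Otherwise put $k=\lceil\log m\rceil+2$ and take $D$ as above. Since $m\ge N$, we have $\log D\le k\le N+2\le D$.

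Run an in-context learner with $N$ queries and size at most $m$ on the tasks $E(D^{-\alpha}k^{-1/2}g_v)$, $v\in V_{D,k}$. Its responses are linear in $v$. Its output, multiplied by $D^\alpha k^{1/2}$, therefore has the form $\Phi(Wv,x)$ of Lemma~\ref{lem:hit}. Hence its error is at least
\[
\tfrac16D^{1/2-\alpha}k^{-1/2}\ge cN^{1/2-\alpha}(\log m)^{-1/2}=c\rho_\alpha(N,m).
\]
This completes the proof of Theorem~\ref{thm:lower}. \qed

\section{Proof of Theorem~\ref{thm:noise}}\label{a:noise}

Here $k$ and $q$ range over $\{1,2,4,\dots\}$.

\medskip\noindent\emph{The family.} Divide $[1/(2k),1/k]$ into $2^k$ equal intervals, with hats $h_{k,j}$ indexed by $j\in\{0,1\}^k$ in binary order. The parameters of a task are vectors $u_k\in\R^{\{0,1\}^k}$ with $\|u_k\|_1\le k^{-2}$. On $[0,1]$, the task equals
\[
f=\sum_{k,j}\sigma_{k,j}u_{k,j}h_{k,j},
\]
where the signs will be chosen last.

For each pair $(q,k)$ with $k^2\le q$, put $B=12q/k^2$. Choose maps $\pi_1,\dots,\pi_{kB}:\{0,1\}^k\to\{1,\dots,B\}$ such that any two distinct words collide under at most $6k$ of them. If $B\ge2^k$, take the maps to be injective. Otherwise, independent random maps work with positive probability: each of the fewer than $4^k$ pairs fails with probability at most $\binom{kB}{6k}B^{-6k}\le2^{-6k}$. Define
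\[
s_{t,b,l}=\sum_{j:\,\pi_t(j)=b}(2j_l-1)\,u_{k,j},\qquad t\le kB,\quad b\le B,\quad l\le k.
\]
\emph{Level $q$} is the list of these numbers for all $k$ with $k^2\le q$. Its length is at most $\sum_k144q^2/k^2\le192q^2$. Multiply it by $1/q$ and store it on $[-1/q,-1/(2q)]$. The resulting tasks depend linearly on $(u_k)$ and form a convex symmetric family on $[-1,1]$.

\medskip\noindent\emph{Proof of (i).} We may assume $N\ge640$. Let $q$ be the largest power of two with $640q^2\le N$. Each response is then accurate to within $1/(4q^2)$.

In the first round, the agent reads all levels up to $q$, using at most $256q^2$ queries. This reconstructs the part of the task on $[-1,0]$ to within $O(1/q)$. It also gives estimates $\widehat s_{t,b,l}$ of the numbers in level $q$, with errors at most $1/(4q)$.

For each $(k,t,b)$ in level $q$, the agent computes
\[
\omega=\chi\big(8q\min_l|\widehat s_{t,b,l}|-1\big),\qquad j^\pm=\big(\chi(\pm8q\,\widehat s_{t,b,l})\big)_{l\le k}.
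\]
If $\omega>0$, then $j^+$ and $j^-$ are binary words. The midpoint of $h_{k,j}$ is an affine function of $j$, and the agent queries the values of this function at $j^+$ and $j^-$. This second round uses at most $384q^2$ queries.

Each of these queries gives a \emph{candidate} $\psi(x)$. To compute it, multiply the response, to within $1/(2q)$, by the translate of a hat $h_{k,j}$ centred at the query point, and clip the result to $[-\omega,\omega]$. Regard $f$ as zero on $[-1,0]$. If $\omega=0$, then $\psi=0$. If $\omega>0$, then before clipping $\psi$ is within $1/q$ of a single summand of $f$. In both cases,
\begin{equation}\label{eq:cand}
\min\{f(x),0\}-1/q\le\psi(x)\le\max\{f(x),0\}+1/q.
\end{equation}

Suppose that $|u_{k,j}|\ge1/q$, which forces $k^2\le q$. Averaging over $t$ shows that for some $t$,
\[
\sum_{j'\ne j:\ \pi_t(j')=\pi_t(j)}|u_{k,j'}|\le\frac{6k}{kB}\,k^{-2}=\frac1{2q}.
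\]
For $b=\pi_t(j)$, each $\widehat s_{t,b,l}$ then has absolute value at least $1/(4q)$ and has the sign of $(2j_l-1)u_{k,j}$. So $\omega=1$ and one of $j^\pm$ equals $j$. The corresponding candidate is within $1/q$ of $f$ on the support of $h_{k,j}$. Outside the supports of these large hats, $|f|\le1/q$. Together with \eqref{eq:cand}, this shows that
\[
\max\{0,\max_\psi\psi(x)\}+\min\{0,\min_\psi\psi(x)\}
\]
is within $2/q$ of $f(x)$ everywhere. Adding the reconstruction from the first round gives error $O(1/q)=O(N^{-1/2})$. All the networks used have size polynomial in $N$.

\medskip\noindent\emph{Proof of (ii).} Given $m\ge2$, let $k$ be the least power of two with $J:=2^k\ge m^A$, where $A$ is from Lemma~\ref{lem:signs}. Then $k\le2A\log m$. Consider the $J$ tasks with $u_k=k^{-2}e_j$ and all other parameters zero.

On these tasks, a sum $s_{t,b,l}$ with $B\ge2^k$ is a multiple of a single coordinate of $u_k$. The sums with $B<2^k$ number at most $2k^24^k$ over all levels. Hence the vector of responses at any point is a scalar multiple of a member of a set $\mathcal R$ that does not depend on the signs and satisfies $|\mathcal R|\le J+2k^24^k\le J^5$.

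The $j$th task takes the value $\sigma_{k,j}k^{-2}$ at the midpoint of $h_{k,j}$. An in-context learner of size at most $m$ with error less than $k^{-2}$ would therefore make $(\sigma_{k,j})_j$ predictable. By Lemma~\ref{lem:signs} and $\sum_{m\ge2}2^{-m^A/2}<1$, some choice of signs excludes this for every $m$. For that choice, $e_{\ICR}(N,m)\ge(2A\log m)^{-2}$ for all $N$ and $m$. \qed

\end{document}
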